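# How Many Moments Does the Moments Accountant Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Private neural networks are often certified by the moments accountant, which evaluates Rényi divergences at a list of orders and converts them into a privacy guarantee. Bu, Dong, Long, and Su [8] showed that a central limit theorem for $f$-differential privacy gives asymptotically stronger guarantees. We ask whether the list holds enough information to close this gap when its entries are treated as exact values and converted optimally. For orders on any fixed grid, we give a necessary and sufficient condition: the gap closes if and only if $\sum_\lambda 2/\lambda$ exceeds the number of epochs by an amount tending to infinity. The sum runs only over divergences in the direction that the usual accountant discards. With integer orders up to $N$, the threshold is therefore $N\asymp e^{\text{epochs}/2}$. Above the threshold, the error of the best conversion is of order $e^{\text{epochs}}/N^2$, and we find its exact leading constant. Both results follow from a single estimate that is uniform in the list of orders and in the number of iterations.

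## 1 Introduction

Training a neural network on sensitive records exposes each record to thousands of noisy gradient steps, and a privacy analysis must summarize their combined effect. The moments accountant [1] does so in two stages. It first computes moments of the likelihood ratio of a worst-case pair of distributions, at a discrete list of orders. It then turns these numbers into an $(\epsilon,\delta)$ guarantee by Markov's inequality.

Bu et al. [8] compared this method with their central limit theorem (CLT) for `NoisySGD`. With sampling probability $p$ and $T$ iterations, they proved that the CLT gives a strictly smaller $\delta$ in the limit $p\sqrt T\to\nu$. Their proof locates a loss in Markov's inequality. It leaves open whether anything was already lost in the first stage. *Which lists of orders contain enough information to match the CLT?*

Two classical facts suggest opposite answers. For each finite $T$, subsampling keeps the likelihood ratio above $(1-p)^T$. Its reciprocal is therefore bounded and is determined by its integer moments. In the limit, however, the likelihood ratio is lognormal, and the lognormal law is not determined by its integer moments [19]. We find the transition between these two behaviors. Our findings are as follows.

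**A criterion in terms of epochs.** Suppose the orders lie on a fixed grid. The optimal conversion matches the CLT if and only if $\sum_\lambda 2/\lambda-pT\to\infty$. Since $pT$ is the number of epochs, the moment of order $\lambda$ pays for $2/\lambda$ epochs of training. The number of orders must grow exponentially with the number of epochs. See Theorem 2.

**Only one direction counts.** The accountant of [1] computes each divergence in two directions and keeps the larger. The sum above involves only the smaller. Knowing the larger one at every point of the infinite grid leaves a gap at every $\epsilon\ge0$, and does not move the threshold. See Section 3.2.

**A sharp error formula.** For any list, one explicit equation gives the finest oscillation of the privacy loss distribution that the list can detect near $\epsilon$. This controls the error of the optimal conversion with the sharp constant $\pi^2/6$. See Theorem 1 and Corollary 3.3.

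Section 2 fixes notation, and Section 3 states the results. Section 4 evaluates the threshold for the experiments of [8], and Section 5 discusses what remains open. All proofs are in the appendices.

### 1.1 Related Work

A line of work improves the conversion from Rényi differential privacy to $(\epsilon,\delta)$-DP or $f$-DP [3, 4]. Riess et al. [15] identified the optimal conversion from a whole Rényi profile, and Chen et al. [9] treat the conversion from zero-concentrated to Gaussian differential privacy. These results take *upper bounds* on the divergences as input. For `NoisySGD`, the divergences of the worst-case pair are known *exactly* [12], which is more information. Our lower bounds apply even to conversions that use this information, and our upper bounds show when it removes the conversion loss entirely.

The distinction between the two kinds of input is made by Zhu et al. [21, Appendix B]. Their accountant recovers the privacy profile from the characteristic function, that is, from a continuum of complex orders. The saddle-point accountant [2] starts from a similar contour integral, which we also use. Numerical accountants [11] work with the full privacy loss distribution. Given finitely many integer moments, the best bound can be computed by semidefinite programming, as in option pricing [5]. To our knowledge, no earlier work determines which discrete lists suffice for `NoisySGD`, or how the answer depends on the length of training.

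Our tools come from Müntz approximation [7]. Blaschke products and contour integrals are standard there, notably in Newman's Müntz–Jackson theorem [13]. An equation of the same form as (4) below arises as a stationary phase condition for Müntz orthogonal polynomials [17]. We also use one-sided Hermite interpolation [6], and a Stieltjes kernel with vanishing moments of the kind used in Stein's extension theorem [18, 19]. The classical theorems do not answer our question directly. Our interval grows with $T$, and competing distributions may leave it. They must also be nonnegative and may have to match infinitely many further moments.

## 2 Preliminaries

### 2.1 $f$-Differential Privacy

The trade-off function of two distributions $P,Q$ maps $\alpha$ to the smallest type II error of a level-$\alpha$ test of $P$ against $Q$. An algorithm is $f$-DP if its outputs on neighboring datasets always have trade-off function at least $f$ [10]. The trade-off function of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ is denoted by $G_\mu$.

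We describe a mutually absolutely continuous pair by its *loss law* $W$, the law of $\log(dQ/dP)$ under $P$. Every probability measure $W$ on $\mathbb R$ with $\int e^y\,dW=1$ is a loss law, namely that of the pair $(W,e^yW)$. Write $f_W$ for its trade-off function. Its *privacy profile* is

$$
\delta_W(\epsilon)=\int(e^y-e^\epsilon)_+\,dW=1-e^\epsilon+\int(e^\epsilon-e^y)_+\,dW,\qquad \epsilon\in\mathbb R. \tag{1}
$$

Negative values of $\epsilon$ describe the swapped pair, whose profile is $1-e^\epsilon+e^\epsilon\delta_W(-\epsilon)$. The two descriptions are dual [10]:

$$
\delta_W(\epsilon)=\sup_\alpha\{1-f_W(\alpha)-e^\epsilon\alpha\},\qquad f_W(\alpha)=\sup_\epsilon\{1-\delta_W(\epsilon)-e^\epsilon\alpha\}. \tag{2}
$$

For $\lambda>0$, the *forward* and *reverse moments of order $\lambda$* are, respectively,

$$
\int e^{(\lambda+1)y}\,dW=e^{\lambda D_{\lambda+1}(Q\|P)}\qquad\text{and}\qquad\int e^{-\lambda y}\,dW=e^{\lambda D_{\lambda+1}(P\|Q)},
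$$

where $D_{\lambda+1}$ is the Rényi divergence.

### 2.2 Properties of NoisySGD

Throughout, we fix a noise scale $\sigma>0$ and sampling probabilities $p=p_T\in(0,1)$ with $p\sqrt T\to\nu>0$. Any single configuration $(p,T)$ belongs to such a sequence, so statements that hold for all $T$ also cover a fixed training run.

The privacy analysis of `NoisySGD` and `NoisyAdam` in [8] reduces to the pair

$$
P_T=\mathcal N(0,1)^{\otimes T},\qquad Q_T=\big(p\,\mathcal N(1/\sigma,1)+(1-p)\,\mathcal N(0,1)\big)^{\otimes T}.
$$

All our results concern this pair. (The reduction presumes that the noisy gradient sum is divided by a data-independent constant; see [20] for other normalizations.) Let $W_T,f_T,\delta_T$ be its loss law, trade-off function, and profile. Then $W_T$ is the law of

$$
Y_T=\sum_{i=1}^T\log(1-p+pV_i),\qquad V_i=e^{Z_i/\sigma-1/(2\sigma^2)},
$$

where the $Z_i$ are independent standard normals. The CLT of [8] states that $f_T\to G_\mu$ uniformly, with $\mu=\nu\sqrt{e^{1/\sigma^2}-1}$. By (2),

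$$
\delta_T(\epsilon)\to\delta_{\mathtt{CLT}}(\epsilon):=\Phi\Big(-\frac\epsilon\mu+\frac\mu2\Big)-e^\epsilon\,\Phi\Big(-\frac\epsilon\mu-\frac\mu2\Big).
$$

One feature of $Y_T$ disappears in this limit. It always exceeds $-E$, where

$$
E:=-T\log(1-p)=pT+\nu^2/2+o(1).
$$

Thus $E$ is the number of epochs, up to a bounded term. The next lemma shows that the density of $Y_T$ is not too small anywhere to the right of this floor.

**Lemma 2.1.** *The law $W_T$ has a continuous density $w_T$, which is positive on $(-E,\infty)$ and has the following properties.*

1. *As $T\to\infty$, $w_T$ converges locally uniformly to the density of $\mathcal N(-\mu^2/2,\mu^2)$.*
2. *For each $s>0$ there is $C$ such that $w_T(y)\ge\exp(-C(1+|y|)^4)$ for all $T$ and all $y\ge-E+s$.*

## 3 Accountants and Their Privacy Analyses

### 3.1 The Optimal Moments Accountant

Fix a mesh $h$ such that $1/h$ is a positive integer, and write $h\mathbb N=\{h,2h,\dots\}$. The orders in [1] have $h=1$, and the TensorFlow Privacy orders quoted in [8] have $h=1/4$. A *list* consists of a finite set $\Lambda\subset h\mathbb N$ of reverse orders and a possibly infinite set $\Gamma\subset h\mathbb N$ of forward orders.

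**Definition 3.1.** A loss law is *consistent* if it has the same reverse moments as $W_T$ at all orders in $\Lambda$ and the same forward moments at all orders in $\Gamma$. The *optimal moments accountant* reports

$$
f_{\mathtt{OMA}}(\alpha)=\inf_{W\text{ consistent}}f_W(\alpha),\qquad\delta_{\mathtt{OMA}}(\epsilon)=\sup_{W\text{ consistent}}\delta_W(\epsilon).
$$

These bounds are valid for every $T$, because $W_T$ is consistent. No conversion that is valid for all pairs with the listed divergences can report better ones.

The list enters our results only through the function

$$
S(\omega)=\sum_{\lambda\in\Lambda}\frac{2\lambda}{\lambda^2+\omega^2}, \tag{3}
$$

which is nonincreasing for $\omega\ge0$. We begin with a fully explicit bound.

**Proposition 3.2.** *If $0<\omega\le\max\Lambda$ and $S(\omega)\ge E+\epsilon$, then every consistent $W$ satisfies*

$$
|\delta_W(\epsilon)-\delta_T(\epsilon)|\le 7e^\epsilon/\omega .
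$$

The proof uses only that $W_T$ is supported in $[-E,\infty)$. It therefore applies to other Poisson subsampled mechanisms, and to orders off the grid.

Our main estimate shows that the equation

$$
S(\omega)=E+\epsilon \tag{4}
$$

marks the true limit of what the list can detect.

**Theorem 1 (Error of the optimal accountant).** *Fix $\epsilon\in\mathbb R$, $s>0$, and $\gamma\in(0,1)$. There is $\omega_0$ such that the following hold for all $\omega\ge\omega_0$, all $T$ with $E+\epsilon\ge s$, and all lists $(\Lambda,\Gamma)$.*

*(a) If $S(\omega)\ge E+\epsilon+s$, then*

$$
\delta_{\mathtt{OMA}}(\epsilon)-\delta_T(\epsilon)\le(1+\gamma)\,\frac{\pi^2}{6\omega^2}\,e^\epsilon w_T(\epsilon).
$$

*(b) If $S(\omega)\le E+\epsilon-s$, then*

$$
\delta_{\mathtt{OMA}}(\epsilon)-\delta_T(\epsilon)\ge(1-\gamma)\,\frac{\pi^2}{6\omega^2}\,e^\epsilon w_T(\epsilon).
$$

The intuition behind (4) is as follows. A perturbation of $W_T$ preserves the reverse moments when its Laplace transform vanishes on $\Lambda$. The transform then contains the factor $\prod_\lambda(\lambda-z)/(\lambda+z)$, which moves an oscillation of frequency $\omega$ to the right by $S(\omega)$. The perturbation essentially cannot start to the left of $-E$. So it can oscillate at frequency $\omega$ near $\epsilon$ only if $-E+S(\omega)\le\epsilon$.

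For consecutive orders, the two parts of the theorem give an asymptotic formula.

**Corollary 3.3.** *Fix $\epsilon\ge0$. Let $\Lambda=\{h,2h,\dots,N\}$, and let $\Gamma$ be arbitrary. Along any sequence with $Ne^{-hE/2}\to\infty$, whether $T$ is fixed or growing,*

$$
\delta_{\mathtt{OMA}}(\epsilon)-\delta_T(\epsilon)\sim\frac{\pi^2}{6}\cdot\frac{e^{h(E+\epsilon)}-1}{N^2}\cdot e^\epsilon w_T(\epsilon). \tag{5}
$$

*If instead $Ne^{-hE/2}$ stays bounded, the left side stays bounded away from zero.*

For integer orders and $T\to\infty$, the right side of (5) is asymptotic to

$$
\frac{\pi^2}{6\mu}\,e^{\epsilon+\nu^2/2}\,\Phi'\Big(\frac\epsilon\mu-\frac\mu2\Big)\cdot\frac{e^{pT}}{N^2}.
$$

### 3.2 Comparisons with the Central Limit Theorem

We can now answer the question from the introduction.

**Theorem 2 (Comparison in $f$-DP and in $(\epsilon,\delta)$-DP).** *Let $(\Lambda_T,\Gamma_T)$ be any sequence of lists on the grid $h\mathbb N$. As $T\to\infty$, the following are equivalent.*

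1. *$f_{\mathtt{OMA}}\to G_\mu$ uniformly on $[0,1]$.*
2. *$\delta_{\mathtt{OMA}}(\epsilon)\to\delta_{\mathtt{CLT}}(\epsilon)$ for every $\epsilon\ge0$.*
3. *$\displaystyle\sum_{\lambda\in\Lambda_T}\frac2\lambda-pT\to+\infty$.*

*Moreover, $\liminf_T\big(\delta_{\mathtt{OMA}}(\epsilon)-\delta_{\mathtt{CLT}}(\epsilon)\big)>0$ whenever $\epsilon>\limsup_T\big(\sum_{\lambda\in\Lambda_T}2/\lambda-E\big)$.*

A set of $n$ grid points has $\sum 2/\lambda\le(2/h)(1+\log n)$. Hence matching the CLT requires $|\Lambda_T|\,e^{-hpT/2}\to\infty$, however the orders are chosen. For consecutive orders this condition is also sufficient.

For the pair $(P_T,Q_T)$, the forward divergence is at least the reverse divergence at every order above one [12]. An accountant that stores only their maximum therefore has $\Lambda=\emptyset$. By Theorem 2, it is asymptotically worse than the CLT at every $\epsilon$, even with all grid orders and an optimal conversion. For discretized accountants, this extends the strict comparison in [8, Theorem 2] from Markov's inequality to every valid conversion. By Theorem 1(b), such an accountant also fails to recover $\delta_T(\epsilon)$ for each finite $T$ and each $\epsilon\ge0$.

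*Remark.* The fixed grid is essential. Suppose $\Lambda_T=\{1/n,2/n,\dots,1\}$, where $n=n_T\to\infty$ arbitrarily slowly. Any sequence of consistent laws is tight, since $\int e^{\pm y}\,dW$ is bounded. Every limit point has the same Laplace transform as $\mathcal N(-\mu^2/2,\mu^2)$ on $(0,1)$, and so equals that law. Thus refining the mesh closes the gap with a slowly growing list, whereas extending a fixed grid requires an exponentially long one.

## 4 Results for the Benchmark Settings

Table 1 evaluates the threshold for experiments in [8]. It gives the smallest $N$ with $\sum_{\lambda=1}^N2/\lambda\ge E$, which is about $0.56\,e^{E/2}$.

| Dataset | $p$ | Epochs | $E$ | $N$ |
|---|---|---|---|---|
| IMDb | 512/25000 | 9 | 9.09 | 53 |
| MNIST | 256/60000 | 15 | 15.03 | $1.0\times10^3$ |
| Adult | 256/29305 | 18 | 18.08 | $4.7\times10^3$ |
| MovieLens | 1/80 | 20 | 20.13 | $1.3\times10^4$ |
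| MNIST | 256/60000 | 60 | 60.13 | $6.4\times10^{12}$ |
| MNIST | 256/60000 | 100 | 100.21 | $3.2\times10^{21}$ |

*Table 1: The number of integer reverse orders at which $S(0)$ reaches $E$.*

The orders $\lambda\le32$ used in [1] give $S(0)\approx8.12$ if the reverse moments are kept. This is below $E$ in every row. The table locates the scale beyond which the decay in (5) sets in. It does not measure the error of a shorter list.

## 5 Discussion

The Gaussian limit of `NoisySGD` depends on $p$ and $T$ only through $p\sqrt T$. The number of moments needed to certify that limit is governed by a different quantity, the number of epochs $pT$. The reason is the floor $-E$ of the privacy loss. The loss almost never comes near this floor, yet the floor determines how finely the reverse moments resolve the center of the distribution.

These results concern information. Accountants with access to the full loss distribution are not subject to our lower bounds. The constant $\omega_0$ in Theorem 1 is not explicit, so below the threshold we prove a positive gap without giving its size. Two further questions seem natural. One is to find a criterion for arbitrary real orders that contains both Theorem 2 and the remark following it. The other is to determine how many digits of each moment are needed to attain (5).

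## A Omitted Details in Section 2

Constants $c,C>0$ may change from line to line and do not depend on $T$. Our assumptions give $\sup_Tp_T<1$ and $c\le p\sqrt T\le C$. In particular, $E\ge pT\ge c\sqrt T$.

*Proof of Lemma 2.1.* Each summand of $Y_T$ has a bounded, uniformly continuous density that is positive on $(\log(1-p),\infty)$. By convolution, $w_T$ is continuous and is positive on $(-E,\infty)$.

**Convergence.** Put $X_i=V_i-1$. For $p\le1/2$ we have $\log(1+pX_i)=pX_i-p^2X_i^2/2+O(p^3|X_i|^3)$. The classical CLT and the law of large numbers then give $Y_T\Rightarrow\mathcal N(-\mu^2/2,\mu^2)$.

The variable $Y_T$ is a convex function of $Z=(Z_1,\dots,Z_T)$. Marginals of log-concave functions are log-concave [14], so its distribution function $F_T$ is log-concave. When differentiable concave functions converge pointwise to a differentiable function, their derivatives converge locally uniformly [16, Theorem 25.7]. Since $w_T=F_T\cdot(\log F_T)'$, part 1 follows. In particular, $w_T(0)\ge c$ and $F_T(0)\ge c$ for all $T$.

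**A change of measure.** Adding $\sigma b$ to every $Z_i$ multiplies every $V_i$ by $e^b$. By the Neyman–Pearson lemma, an event with probability at least $1/2$ after this shift has probability at least $\Phi(-\sigma|b|\sqrt T)$ before it.

**The left tail.** Let $-E+s\le y\le0$. Put $E'=pT/(1-p)$, which lies in $[E,E+C]$, and let $\bar V$ be the average of the $V_i$. Then

$$
Y_T+E=\sum_i\log\Big(1+\frac p{1-p}V_i\Big)\le E'\bar V .
$$

By Chebyshev's inequality, $\bar V\le1+C/\sqrt T$ with probability at least $1/2$. Define $b$ by $e^{-b}=(1+C/\sqrt T)E'/(E+y)$. After the shift, $Y_T\le y$ with probability at least $1/2$. Since $E/(E+y)\le1+|y|/s$,

$$
|b|\le\frac C{\sqrt T}+\frac{C+|y|}{E+y}\le\frac{C(1+|y|)^2}{\sqrt T}.
$$

Hence $F_T(y)\ge\Phi(-C(1+|y|)^2)$. Log-concavity gives $w_T(y)\ge F_T(y)\,w_T(0)/F_T(0)\ge cF_T(y)$, which is the required bound.

**The right tail.** Let $y\ge0$. By convexity in $b$, a shift with $b\ge0$ increases $Y_T$ by at least

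$$
b\sum_i\frac{pV_i}{1-p+pV_i}\ge bp\sum_i\min\{V_i,1\}.
$$

By tightness and the law of large numbers, there are constants such that, for every $T$, the events $Y_T\ge-C$ and $\sum_i\min\{V_i,1\}\ge cT$ hold together with probability at least $1/2$. Taking $b=(y+C)/(cpT)$ gives

$$
a:=1-F_T(y)\ge\Phi(-C(1+y)).
$$

Let $y'=\log(2/a)$. Since $\mathbb E e^{Y_T}=1$, Markov's inequality gives $y'>y$ and $1-F_T(y')\le a/2$. By log-concavity,

$$
\frac{w_T(y)}{F_T(y)}\ge\frac{\log F_T(y')-\log F_T(y)}{y'-y}\ge\frac{a/2}{y'}\ge\frac{a^2}4 .
$$

Since $F_T(y)\ge c$, part 2 follows. ∎

## B Omitted Details in Section 3

In the proof of Theorem 1, constants may depend on $\sigma$, the sequence $(p_T)$, and $h,\epsilon,s,\gamma$. They never depend on $T$, the list, or $\omega$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\omega\to\infty$ and are uniform in the same sense.

By Lemma 2.1, the densities $w_T$ are equicontinuous at $\epsilon$. They also satisfy $c\le w_T(\epsilon)\le C$ whenever $E+\epsilon\ge s$.

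### B.1 Proof of Proposition 3.2 and Theorem 1(a)

Let $W$ be consistent, let $N=\max\Lambda$, and define

$$
\Delta(z)=\int e^{-zy}\,d(W-W_T).
$$

This function is bounded and continuous on the strip $0\le\operatorname{Re}z\le N$ and analytic in its interior. On the imaginary axis, $|\Delta|\le2$. The following lemma, proved at the end of this subsection, makes no assumption on the support of $W$.

**Lemma B.1.** *If $x=\operatorname{Re}z\in[0,N]$, then $|\Delta(z)|\le4e\cdot\exp\big(x(E-S(|z|))\big)$.*

Let $\mathcal C_R$ be the imaginary axis, oriented upward, with the segment $[-iR,iR]$ replaced by the right semicircle of radius $R$. For a bounded continuous $\psi$ that vanishes for large $y$, put $\tilde\psi(\zeta)=\int\psi(y)e^{\zeta y}\,dy$ for $\operatorname{Re}\zeta>0$. In each case below, $\tilde\psi$ extends continuously to the imaginary axis away from $0$ and is $O(|\zeta|^{-2})$ at infinity in the strip. Laplace inversion on a vertical line, Fubini's theorem, and Cauchy's theorem then give

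$$
\int\psi(y)e^{-ivy}\,d(W-W_T)=\frac1{2\pi i}\int_{\mathcal C_R}\tilde\psi(\zeta)\,\Delta(\zeta+iv)\,d\zeta,\qquad v\in\mathbb R,\quad 0<R\le N. \tag{6}
$$

*Proof of Proposition 3.2.* Apply (6) with $v=0$, $R=\omega$, and

$$
\psi(y)=(e^\epsilon-e^y)_+,\qquad\tilde\psi(\zeta)=\frac{e^{\epsilon(1+\zeta)}}{\zeta(\zeta+1)}. \tag{7}
$$

On the semicircle, Lemma B.1 bounds the integrand by $4e\cdot e^\epsilon/\omega^2$. On the two rays, the integrand is at most $2e^\epsilon/|\zeta|^2$ in modulus. By (1),

$$
|\delta_W(\epsilon)-\delta_T(\epsilon)|\le(2e+2/\pi)\,e^\epsilon/\omega<7e^\epsilon/\omega. \qquad∎
$$

*Proof of Theorem 1(a).*

**Step 1: low frequencies agree.** Each term of $S(\omega)$ is at most $1/\omega$, and $S(\omega)\ge2s$. Hence $N\ge h|\Lambda|\ge2hs\omega\ge\sqrt\omega$ for large $\omega$.

Let $\psi$ be a fixed bounded smooth function, supported in $(-\infty,\epsilon+s]$, whose derivatives of positive order are integrable. Integration by parts gives

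$$
|\tilde\psi(\zeta)|\le Ce^{(\epsilon+s)\operatorname{Re}\zeta}\,|\zeta|^{-9}.
$$

Take $R=\sqrt\omega$ and $|v|\le\omega-\sqrt\omega$. On the semicircle we have $|\zeta+iv|\le\omega$, so Lemma B.1 gives $|\Delta(\zeta+iv)|\le4e\cdot e^{-(\epsilon+s)\operatorname{Re}\zeta}$. On the rays, $|\Delta|\le2$. Therefore (6) yields

$$
\sup_{|v|\le\omega-\sqrt\omega}\Big|\int\psi(y)e^{-ivy}\,d(W-W_T)\Big|=O(\omega^{-4}), \tag{8}
$$

uniformly over consistent $W$.

**Step 2: a low-frequency majorant of a corner.** Let $m$ be the largest even integer not exceeding $\omega-\sqrt\omega$, and put $\theta_k=(2k-1)\pi/m$. Let $q$ be the polynomial of degree less than $m$ that matches $\sqrt u$ and its derivative at the points $u=\sin^2(\theta_k/2)$, $1\le k\le m/2$. The $m$th derivative of $\sqrt u$ is negative. The Hermite remainder formula therefore gives $q(u)\ge\sqrt u$ on $[0,1]$.

It follows that $g(\theta)=q(\sin^2(\theta/2))$ is a trigonometric polynomial of degree less than $m$ with $g(\theta)\ge|\sin(\theta/2)|$. Equality holds at $\theta_1,\dots,\theta_m$. The mean of $g$ equals its average over these $m$ equally spaced points, which is $1/(m\sin(\pi/2m))$. Hence

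$$
\int_{-\pi}^\pi\big(g(\theta)-|\sin(\theta/2)|\big)\,d\theta=\frac{2\pi}{m\sin(\pi/2m)}-4=\frac{\pi^2+o(1)}{6\omega^2}. \tag{9}
$$

Since $g\ge0$, its Fourier coefficients are bounded in modulus by its mean, which is at most $1$.

**Step 3: localization.** Write $\theta=y-\epsilon$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ near $\epsilon$ and supported in $|\theta|\le r$, where $r<\min\{s,1\}$. Define $\psi_1$ and $\psi_2$ by

$$
\psi_2(y)=\chi(y)\,\frac{e^y-e^\epsilon}{2\sin(\theta/2)},\qquad(e^\epsilon-e^y)_+=\psi_1(y)+\psi_2(y)\,|\sin(\theta/2)| .
$$

The function $\psi_2$ is smooth and nonnegative, with $\psi_2(\epsilon)=e^\epsilon$. Near $\epsilon$ we have $\psi_1=(e^\epsilon-e^y)/2$, so $\psi_1$ is smooth too. Both satisfy the conditions of Step 1. By equicontinuity, we may fix $r$ so that $\psi_2w_T\le(1+\gamma/2)e^\epsilon w_T(\epsilon)$ for all admissible $T$.

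Using (1) and $W\ge0$, we obtain

$$
\delta_W(\epsilon)-\delta_T(\epsilon)\le\int\big(\psi_1+\psi_2\,g(\theta)\big)\,d(W-W_T)+\int\psi_2\,\big(g(\theta)-|\sin(\theta/2)|\big)\,w_T\,dy .
$$

The first term is $O(\omega^{-3})$, by (8) applied to $\psi_1$ and to each of the fewer than $2m$ frequencies of $g$. By (9), the second is at most $(1+\gamma/2)e^\epsilon w_T(\epsilon)(\pi^2+o(1))/(6\omega^2)$. Since $w_T(\epsilon)\ge c$, the claim follows. ∎

*Proof of Lemma B.1.* Write $z=x+iv$ and $\Lambda'=\Lambda\setminus\{N\}$. By continuity, we may assume $x>0$ and $z\notin\Lambda'$. Put

$$
A(\zeta)=\prod_{\lambda\in\Lambda'}\frac{\zeta+\lambda}{\zeta-\lambda}.
$$

For $u\in\mathbb R$, let $U_z(u)$ be the sum of the residues in the right half-plane of

$$
\zeta\mapsto A(\zeta)\Big(\frac1{\zeta-z}-\frac1{\zeta+\bar z}\Big)e^{\zeta u}.
$$

Then $U_z(u)$ equals $A(z)e^{zu}$ plus a linear combination of the functions $e^{\lambda u}$, $\lambda\in\Lambda'$. In particular, $U_N$ is a real linear combination of the $e^{\lambda u}$ with $\lambda\in\Lambda$.

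For $u\le0$, the residue sum is an integral along the imaginary axis, where $|A|=1$. Hence

$$
|U_z(u)|\le\frac1{2\pi}\int\frac{2x}{x^2+(t-v)^2}\,dt=1,\qquad u\le0. \tag{10}
$$

For $u>0$, the sum of *all* residues is the inverse Laplace transform of the rational factor. Now $A(\zeta)=\prod(1+2\lambda/(\zeta-\lambda))$ is the Laplace transform of a nonnegative measure $M$ on $[0,\infty)$. The bracket is the Laplace transform of $k_z(u)=2e^{ivu}\sinh(xu)\mathbf 1_{u\ge0}$, and $|k_z|\le k_N$ because $x\le N$. The only residue outside the right half-plane is $-A(-\bar z)e^{-\bar zu}$, whose modulus is at most $1$. Thus $|U_z-M*k_z|\le1$ for $u>0$, and likewise with $N$ in place of $z$. Together with (10), this shows

$$
|U_z(u)|\le U_N(u)+2\qquad\text{for all }u\in\mathbb R .
$$

Substitute $u=-(y+E)$, which is nonpositive on the support of $W_T$. Consistency and (10) give $\int U_N\,dW=\int U_N\,dW_T\le1$, and so $\int|U_z|\,dW\le3$. Using consistency again,

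$$
|A(z)e^{-zE}\Delta(z)|=\Big|\int U_z\,d(W-W_T)\Big|\le4 .
$$

Finally, let $a_\lambda=2\lambda x/(\lambda^2+|z|^2)\in[0,1]$. Then

$$
\Big|\frac{z-\lambda}{z+\lambda}\Big|=\sqrt{\frac{1-a_\lambda}{1+a_\lambda}}\le e^{-a_\lambda}.
$$

Multiplying over $\Lambda'$ and using $a_N\le1$ gives $1/|A(z)|\le\exp(1-xS(|z|))$. ∎

### B.2 Proof of Theorem 1(b)

Fix $r>0$. In this subsection, let $\chi$ be the bump function

$$
\chi(y)=\exp\Big(1-\frac{r^2}{r^2-(y-\epsilon)^2}\Big)\,\mathbf 1_{|y-\epsilon|<r}.
$$

The next lemma constructs oscillations that the list cannot detect.

**Lemma B.2.** *For each finite $\Lambda\subset h\mathbb N$ and each $\omega\ge1$, there is a continuous function $\eta_\omega:\mathbb R\to\mathbb R$ with the following properties. The $o(1)$ terms are uniform in $\Lambda$ and $y$.*

1. *$\int e^{ny}\eta_\omega(y)\,dy=0$ for all $n\in\{0\}\cup h\mathbb N\cup(-\Lambda)$.*
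2. *$\eta_\omega(y)=0$ for $y<\epsilon-r-S(\omega)$.*
3. *$|\eta_\omega(y)-\chi(y)\cos(\omega(y-\epsilon))|\le o(1)\,e^{-y^6}$.*
4. *$\int(e^\epsilon-e^y)_+\,\eta_\omega(y)\,dy=-(1+o(1))\,e^\epsilon/\omega^2$.*

*Proof of Theorem 1(b).* Put $\beta=\gamma/4$. By equicontinuity, fix $r\le s/2$ so that $w_T\ge(1-\beta)w_T(\epsilon)$ on $[\epsilon-r,\epsilon+r]$ for all admissible $T$.

For an integer $J$, let $c_j=2(-1)^j(1-j/J)$, $1\le j\le J$. Nonnegativity of the Fejér kernel gives $\sum_jc_j\cos(j\theta)\ge-1$. As $J\to\infty$, we have $-\sum_jc_j/j^2\to\pi^2/6$. Fix $J$ so that this quantity is at least $(1-\beta)\pi^2/6$, and define

$$
w=w_T+a\sum_{j=1}^Jc_j\,\eta_{j\omega},\qquad a=(1-2\beta)\,w_T(\epsilon).
$$

We check that $w\ge0$ for large $\omega$. Since $S(j\omega)\le S(\omega)\le E+\epsilon-s$, property 2 gives $w=w_T$ on $y<-E+s/2$. On the rest of the line, we use property 3 and the bound $a\chi\le(1-\beta)w_T$ to get

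$$
w\ge w_T-a\chi-o(1)e^{-y^6}\ge\beta w_T-o(1)e^{-y^6}.
$$

By part 2 of Lemma 2.1, this is nonnegative once $\omega$ exceeds a constant independent of $T$ and $\Lambda$.

By property 1, $w$ is then the density of a consistent loss law $W$. Here we use that $1$, and $\lambda+1$ for $\lambda\in\Gamma$, belong to $h\mathbb N$. By (1) and property 4,

$$
\delta_W(\epsilon)-\delta_T(\epsilon)=\frac{ae^\epsilon}{\omega^2}\Big(-\sum_j\frac{c_j}{j^2}+o(1)\Big)\ge(1-\gamma)\,\frac{\pi^2}{6\omega^2}\,e^\epsilon w_T(\epsilon)
$$

for large $\omega$. ∎

*Proof of Lemma B.2.* We construct the Laplace transform of $\eta_\omega$ from three factors. Write $\ell(x)=(1+|x|)\log(2+|x|)$.

**The bump.** Let $\hat\chi(z)=\int\chi(y)e^{-zy}\,dy$. The bump function satisfies the standard Gevrey bound $\|\chi^{(k)}\|_\infty\le C^{k+1}k!^2$. Integrating by parts $k$ times and optimizing over $k$ gives

$$
|\hat\chi(x+it)|\le C\exp\big(-\epsilon x+r|x|-c\sqrt{|t|}\big). \tag{11}
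$$

**The forward orders.** Define the entire function

$$
\Xi(z)=1-\frac4\pi\int_0^\infty(1+t^4)^{-z/h}\,e^{-t}\,\frac{\sin t}t\,dt .
$$

We have $\int_0^\infty e^{-t}t^{-1}\sin t\,dt=\pi/4$, and for integers $k\ge1$,

$$
\int_0^\infty t^{4k-1}e^{-t}\sin t\,dt=(4k-1)!\,\operatorname{Im}\,(1-i)^{-4k}=0 .
$$

By the binomial theorem, $\Xi$ vanishes at $0,-h,-2h,\dots$. Direct estimates give $|\Xi(z)|\le3$ for $\operatorname{Re}z\ge0$, and $|\Xi(x+iv)|\le e^{C\ell(x)}$ everywhere. By the Riemann–Lebesgue lemma, $\Xi(iv)\to1$ as $|v|\to\infty$.

**The reverse orders.** Let $B(z)=\prod_{\lambda\in\Lambda}(\lambda-z)/(\lambda+z)$. Then $|B|\le1$ in the right half-plane, and $B(iv)=\exp(-i\int_0^vS)$. Since $\Lambda$ lies on the grid,

$$
|S'(v)|\le\sum_{\lambda\in h\mathbb N}\frac2{\lambda^2+v^2}\le\frac C{1+|v|},\qquad\text{and hence}\qquad|S(\omega+t)-S(\omega)|\le C\log(1+|t|). \tag{12}
$$

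We claim that for $|x|\in\{h/2,3h/2,\dots\}$ and all real $v$,

$$
\big|\log|B(x+iv)|+xS(v)\big|\le C\ell(x). \tag{13}
$$

With $b=\lambda+iv$, the contribution of $\lambda$ to the expression inside the outer bars is

$$
\log\Big|\frac{b-x}{b+x}\Big|+\operatorname{Re}\frac{2x}b .
$$

For $\lambda\ge2|x|$, Taylor expansion bounds its modulus by $C|x|^3/\lambda^3$, and these terms sum to at most $C(1+|x|)$. There are at most $2|x|/h$ other terms. Each has $\big|\lambda-|x|\big|\ge h/2$, so its modulus is at most $\log(6|x|/h)+2|x|/\lambda$. Summing proves (13).

**The construction.** Set

$$
H(z)=\Xi(z)^2\,\frac{B(z)}{B(i\omega)}\,e^{S(\omega)(z-i\omega)}\,\hat\chi(z-i\omega),
$$

$$
\xi(y)=\frac1{2\pi}\int H(iv)e^{ivy}\,dv,\qquad\eta_\omega=\operatorname{Re}\big(e^{-i\omega\epsilon}\xi\big).
$$

The poles of $B$ are simple and lie at zeros of $\Xi$. So $H$ is entire and vanishes on $\Lambda\cup\{0\}\cup(-h\mathbb N)$. It decays rapidly in every vertical strip. The line of integration defining $\xi$ may therefore be moved to any line $\operatorname{Re}z=x$.

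On the lines covered by (13), the bounds above give

$$
|H(x+i(\omega+t))|\le e^{C\ell(x)}(1+|t|)^{C|x|}e^{-c\sqrt{|t|}} .
$$

The integral of this over $t$ is at most $e^{C\ell(x)}$, with a larger $C$. Thus $|\xi(y)|\le e^{xy+C\ell(x)}$. Choose $x$ of sign opposite to $y$, with $|x|$ within $h$ of $y^6$. This gives

$$
|\xi(y)|\le Ce^{-2y^6}, \tag{14}
$$

uniformly in $\omega$ and $\Lambda$.

**Property 1.** By (14), Fourier inversion, and analytic continuation, $\int\xi(y)e^{-zy}\,dy=H(z)$ for all $z$. The property follows from the zeros of $H$.

**Property 2.** For $x\ge0$, we use (11) together with $|B|\le1$ and $|\Xi|\le3$ to get

$$
|\xi(y)|\le C\exp\big(x(y+S(\omega)-\epsilon+r)\big).
$$

Let $x\to\infty$.

**Property 3.** On the imaginary axis,

$$
H(i(\omega+t))=\Xi(i(\omega+t))^2\exp\Big(-i\int_0^t\big(S(\omega+\tau)-S(\omega)\big)\,d\tau\Big)\,\hat\chi(it). \tag{15}
$$

For fixed $t$, this tends to $\hat\chi(it)$ as $\omega\to\infty$. The convergence is uniform in $\Lambda$, by the bound on $S'$ in (12). The modulus of (15) is at most $9|\hat\chi(it)|$. By dominated convergence,

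$$
\sup_y|\xi(y)-\chi(y)e^{i\omega y}|=o(1).
$$

By (14), the same difference is at most $Ce^{-2y^6}$. The geometric mean of these two bounds gives the property.

**Property 4.** Apply Laplace inversion to (7). Since $H(0)=0$, we may move the contour to the imaginary axis. With $v=\omega+t$, this gives

$$
\omega^2e^{-i\omega\epsilon}\int(e^\epsilon-e^y)_+\,\xi(y)\,dy=\frac{e^\epsilon}{2\pi}\int\frac{\omega^2H(iv)}{iv(1+iv)}\,e^{i\epsilon t}\,dt .
$$

Because $\Xi(0)=0$, we have $|\Xi(iv)/(v(1+iv))|\le C(1+|v|)^{-2}\le C(1+|t|)^2/\omega^2$. So the integrand is dominated by $C(1+|t|)^2|\hat\chi(it)|$. By (15), it converges to $-\hat\chi(it)e^{i\epsilon t}$ for each $t$, uniformly in $\Lambda$. The right side therefore tends to $-e^\epsilon\chi(\epsilon)=-e^\epsilon$. Taking real parts completes the proof. ∎

### B.3 Proof of Corollary 3.3 and Theorem 2

*Proof of Corollary 3.3.* The function $\lambda\mapsto2\lambda/(\lambda^2+\omega^2)$ has total variation $2/\omega$ on $[0,\infty)$. Comparing the sum (3) with an integral gives

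$$
\Big|S(\omega)-\frac1h\log\Big(1+\frac{N^2}{\omega^2}\Big)\Big|\le\frac2\omega . \tag{16}
$$

Let $E_0=\inf_TE>0$. Fix $0<s<E_0/2$ and set

$$
\omega_\pm=N\big(e^{h(E+\epsilon\pm2s)}-1\big)^{-1/2}.
$$

If $Ne^{-hE/2}\to\infty$, then $\omega_\pm\to\infty$. By (16), Theorem 1(a) eventually applies at $\omega_+$, and Theorem 1(b) at $\omega_-$. As $s\to0$, the ratio of $e^{h(E+\epsilon\pm2s)}-1$ to $e^{h(E+\epsilon)}-1$ tends to $1$ uniformly in $E\ge E_0$. Letting $s$ and $\gamma$ tend to zero proves (5).

If instead $N\le Ce^{hE/2}$, then (16) gives

$$
S(\omega)-E\le\frac1h\log\Big(e^{-hE_0}+\frac{C^2}{\omega^2}\Big)+\frac2\omega .
$$

This is at most $-E_0/2$ for a sufficiently large fixed $\omega$. Theorem 1(b) with $s=E_0/2$ then gives a positive lower bound. ∎

*Proof of Theorem 2.* Write $S_T$ for the function (3) associated with $\Lambda_T$. Since $E-pT$ is bounded, condition 3 says that $S_T(0)-E\to\infty$.

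**3 implies 1.** Fix $\epsilon\in\mathbb R$ and $\omega>0$. We have

$$
S_T(0)-S_T(\omega)\le\sum_{\lambda\in h\mathbb N}\frac{2\omega^2}{\lambda^3}<\infty .
$$

So for large $T$, both $S_T(\omega)\ge E+\epsilon$ and $\max\Lambda_T\ge\omega$ hold. Since $\omega$ is arbitrary, Proposition 3.2 gives $\delta_{\mathtt{OMA}}(\epsilon)\to\delta_{\mathtt{CLT}}(\epsilon)$. By (2),

$$
\liminf_Tf_{\mathtt{OMA}}(\alpha)\ge\sup_\epsilon\{1-\delta_{\mathtt{CLT}}(\epsilon)-e^\epsilon\alpha\}=G_\mu(\alpha).
$$

Also $f_{\mathtt{OMA}}\le f_T\to G_\mu$. The resulting pointwise convergence is uniform, because the functions are monotone and $G_\mu$ is continuous.

**1 implies 2.** This follows from $\delta_{\mathtt{OMA}}(\epsilon)=\sup_\alpha\{1-f_{\mathtt{OMA}}(\alpha)-e^\epsilon\alpha\}$.

**The final assertion.** Suppose $\epsilon>\limsup_T(S_T(0)-E)$. Then there is $s>0$ such that, for all large $T$ and all $\omega$, we have $S_T(\omega)\le E+\epsilon-s$. Apply Theorem 1(b) with $\gamma=1/2$ and $\omega=\omega_0$. Since $\delta_T(\epsilon)\to\delta_{\mathtt{CLT}}(\epsilon)$ and $w_T(\epsilon)$ has a positive limit, the assertion follows.

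**2 implies 3.** If condition 3 fails, then $S_T(0)-E\le\kappa$ along a subsequence, for some $\kappa\ge0$. The preceding argument, applied along this subsequence with $\epsilon=\kappa+1$, contradicts condition 2. ∎
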